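# How Many Simulated Paths Does a Conditional Independence Test for Nonstationary Time Series Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

If the regression functions of a time series can change arbitrarily at every step, they cannot be learned from one realization. Wieck-Sosa, Haddad, and Ramdas suggested running their dynamic generalized covariance measure (dGCM) test with regressions fitted, separately at each time, to $s$ simulated paths. We determine how large $s$ must be for a series of length $n$, up to factors $n^{o(1)}$. We assume exact simulators of $(X,Z)$ and $(Y,Z)$, scalar responses with bounded conditional fourth moments, and summable maximal correlations over time. The covariate densities on $[0,1]^d$ are unknown but bounded above and below. The regression functions are Hölder, with known indices whose sum is $\gamma$.

An average conditional covariance of order $n^{-1/2}$ can be detected with $n^{d/(2\gamma)}\log n$ paths from either simulator. No test can do so with polynomially fewer paths, even using both simulators. For equal smoothness, this budget is about $\sqrt n$ times smaller than the one required by rate double robustness. We also find the minimax separation exponent for every smaller budget. If the conditional covariance is known to be nonnegative, one simulated path gives a polynomial rate. If its sign may vary, no fixed number of paths gives a vanishing separation radius.

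## Contents

1. Introduction
2. Testing with Simulated Paths
3. Assumptions and the Main Theoretical Result
4. dGCM with Undersmoothed Sieve Regression
5. Future Work

Appendices: A. Extensions; B. Auxiliary Lemmas; C. Proofs

## 1 Introduction

Shah and Peters [SP20] showed that a test of conditional independence (CI) needs some knowledge of how the responses depend on the covariates. For a nonstationary time series, that knowledge is needed at every time. The dGCM test of Wieck-Sosa, Haddad, and Ramdas [WHR25] obtains it from time-varying regressions, which are usually fitted by pooling nearby times.

Subsection A.2 of [WHR25] proposes a second route that needs no regularity in time. One draws $s$ independent paths of $(X,Z)$ or $(Y,Z)$ from a simulator, fits a regression across these paths at each time, and applies the fits to the observed series. The proposal lets $s$ grow with $n$ and leaves the rate open. We ask how many paths the best possible test needs.

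**The cost of rate double robustness.** Theorem 3.1 of [WHR25] requires the product of the two prediction errors to be $o(n^{-1/2})$. Suppose both regression functions have Hölder smoothness $\gamma/2$ in $d$ covariates. At the optimal regression rate of Stone [Sto82], the requirement forces both simulators to be used, with

$$s\gg n^{1/2+d/(2\gamma)}.$$

**Our results.** Under the assumptions of Section 3, the critical budget is $n^{d/(2\gamma)}$. The requirement above can therefore be improved by a factor of $\sqrt n$ and no more, up to $n^{o(1)}$. For one covariate and smoothness two, the exponent falls from $5/8$ to $1/8$.

More generally, let the smoothness indices be $\gamma_f,\gamma_g>0$, and put

$$\gamma=\gamma_f+\gamma_g,\qquad \bar\gamma=(\gamma_f\wedge1)+(\gamma_g\wedge1).$$

Let $s$ be the total number of simulated paths. Theorem 3.1 gives the smallest detectable average conditional covariance, up to $n^{o(1)}$.

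| Conditional covariance | Minimax separation | For fixed $s\ge1$ |
|---|---|---|
| Any sign pattern | $n^{-1/2}+s^{-\gamma/d}$ | bounded away from zero |
| Nonnegative | $n^{-1/2}+(n^{\bar\gamma}s^{\gamma})^{-1/(2\bar\gamma+d)}$ | $n^{-\bar\gamma/(2\bar\gamma+d)}$ |

The lower bounds allow any division of the budget between the simulators. The upper bounds use only one simulator, so the other regression function is never estimated. A second simulator thus leaves the exponents unchanged. This is a consequence of the unknown, changing covariate distribution: if it is known, then $n^{d/(4\gamma)}$ paths from each simulator suffice (Proposition A.1).

**Limitations of the existing literature.** Model-X tests [Can+18; Ber+20] can use auxiliary data to learn one conditional distribution shared by all observations. Here every observation has its own nuisance functions, as in the problem of Neyman and Scott [NS48]. Shi and Shah [SS26] study CI testing from the observed series alone. Gerber and Polyanskiy [GP24] study the trade-off between observed and simulated samples when choosing between two unknown iid laws. We know of no earlier lower bound on the simulation budget for CI testing under nonstationarity.

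**Sources of the techniques.** The closest lower bound is due to Aronow and Lopatto [AL26]. They find the minimax exponent for a constant noise variance from one iid sample with a rough design. Our lower bound follows their strategy of cardinal interpolation, separated representations, and fixed-order moment matching with random design densities. Lemma B.4 extends the interpolation step to two functions with arbitrary, possibly different, smoothness. Smoothness below one is needed because, in our problem, the unknown design changes the exponent in that range too.

The projected close-pair contrast in Algorithm 1 is from Dobriban et al. [Dob+26]; see also [AL26]. The diagonal correction is from [HRK69; CJN18]. Undersmoothing with separate training samples is due to Newey and Robins [NR18]; see also [McC+24]. Robins et al. [Rob+08; Rob+09] developed the iid minimax theory of the expected conditional covariance. Park and Kwon [PK26] showed that a sign restriction can change testing rates for covariances on dependency graphs with unknown means.

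**Paper outline.** Section 2 describes the problem and our test. Section 3 states the minimax theorem. Section 4 shows that the dGCM test itself works just above the critical budget when both simulators are available. Section 5 lists open questions. Section A treats known covariate distributions, and Sections B and C contain the proofs.

## 2 Testing with Simulated Paths

### 2.1 Setting and notation

We observe $V_t=(X_t,Y_t,Z_t)\in\mathbb R\times\mathbb R\times[0,1]^d$ for $t\in[n]=\{1,\dots,n\}$, with joint distribution $P$. Any leads and lags are absorbed into these variables. Write

$$X_t=f_t(Z_t)+\varepsilon_t,\qquad Y_t=g_t(Z_t)+\xi_t,$$

where $f_t$ and $g_t$ are the conditional means given $Z_t$. Define

$$\rho_t(z)=\mathrm{Cov}_P(X_t,Y_t\mid Z_t=z),\qquad \bar\rho_P=\frac1n\sum_{t=1}^n\mathbb E_P\,\rho_t(Z_t).$$

We also receive $s_X$ copies of the path $(X_t,Z_t)_{t\in[n]}$ and $s_Y$ copies of the path $(Y_t,Z_t)_{t\in[n]}$. These have the corresponding marginal distributions of $P$. All paths, including the observed one, are independent. The budget is $s=s_X+s_Y\ge1$.

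For $\beta>0$, let $j=\lceil\beta\rceil-1$. The Hölder norm $\|f\|_\beta$ is the maximum of the sup norms of the derivatives of order at most $j$ and the $(\beta-j)$-Hölder constants of the derivatives of order $j$. We write $|\cdot|$ for the Euclidean norm and $\|A\|$ for the operator norm of a matrix.

### 2.2 The null hypothesis and the alternatives

The null hypothesis is that of [WHR25]:

$$X_t\perp\!\!\!\perp Y_t\mid Z_t\quad\text{for all }t\in[n].\tag{1}$$

We consider two alternatives with separation $\rho>0$:

$$H_\pm(\rho):\ |\bar\rho_P|\ge\rho,\qquad\qquad H_+(\rho):\ \bar\rho_P\ge\rho\ \text{ and }\ \rho_t(\cdot)\ge0\text{ for all }t.$$

The second covers, for example, partially linear models with a nonnegative time-varying coefficient.

### 2.3 Main ideas and the algorithm

Suppose we have one simulated path $(X'_t,Z'_t)_{t\in[n]}$, and consider

$$W_t=Y_t(X_t-X_t')\,\mathbb 1\{|Z_t-Z_t'|\le r\}.\tag{2}$$

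Only $X$ has been differenced. However, $Z_t$ and $Z'_t$ are exchangeable, so under the null

$$\mathbb EW_t=\tfrac12\,\mathbb E\big[\{g_t(Z_t)-g_t(Z_t')\}\{f_t(Z_t)-f_t(Z'_t)\}\,\mathbb 1\{|Z_t-Z_t'|\le r\}\big].$$

The bias benefits from the smoothness of both functions, and the simulation noise averages out over time.

To use more paths, partition $[0,1]^d$ into cubes of side $h$, called cells, where $1/h\in\mathbb N$. Let $\Phi:[0,1]^d\to\mathbb R^k$ be an orthonormal basis of the polynomials of total degree at most $\ell=\lceil\gamma_f\vee\gamma_g\rceil-1$. For a point $z$ in a cell, $\Phi(z)$ denotes the basis evaluated after rescaling that cell to the unit cube. By symmetry, we describe the test for $s_X\ge s_Y$.

**Algorithm 1 (Test with one simulator).**

1. At time $t$, give the observed point index $0$ and the simulated points $(X_i,Z_i)$ indices $1,\dots,s_X$. Let $\mathcal I$ contain the indices of the points in the cell of $Z_0$, and put $N=|\mathcal I|$.
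2. Let $H$ be the $N\times N$ residual projection for least squares on $(\Phi(Z_i))_{i\in\mathcal I}$.
3. Form a matrix $A$ as follows. If the stated condition fails, set $A=0$.
   - *Against $H_\pm$.* If $\min_iH_{ii}\ge3/4$, solve $\sum_jH_{ij}^2\beta_j=1$ for all $i\in\mathcal I$, and set $A=H\,\mathrm{diag}(\beta)\,H$.
   - *Against $H_+$.* If $N=k+2$ and $\sum_{i\in\mathcal I}\Phi(Z_i)\Phi(Z_i)^\top\succeq c_1I$, set
   $$A=\sum_{i<j:\ |Z_i-Z_j|\le rh}H(e_i-e_j)(e_i-e_j)^\top H,$$
   where the $e_i$ are the coordinate vectors.
4. Compute $W_t=Y_0\sum_{j\in\mathcal I}A_{0j}X_j$. Against $H_+$ with $s_X\le k$, use (2) instead.
5. Reject when $|n^{-1}\sum_tW_t|$ exceeds a threshold.

Subsection C.1 specifies $h$, $r$, $c_1$, and the threshold.

## 3 Assumptions and the Main Theoretical Result

### 3.1 Assumptions on smoothness and dependence

Fix $\gamma_f,\gamma_g>0$ and $\kappa>1$.

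**Assumption 3.1 (Regularity at each time).** *For every $t\in[n]$:*

- *$Z_t$ has a density $p_t$ with values in $[1/\kappa,\kappa]$;*
- *$\|f_t\|_{\gamma_f}\le\kappa$ and $\|g_t\|_{\gamma_g}\le\kappa$;*
- *$\mathbb E(\varepsilon_t^4\mid Z_t)\le\kappa$ and $\mathbb E(\xi_t^4\mid Z_t)\le\kappa$.*

No relation is imposed between the distributions at different times. Let $\mathrm{mc}(U,V)$ be the maximal correlation between square-integrable functions of $U$ and of $V$.

**Assumption 3.2 (Temporal dependence).** *We have $\max_t\sum_{u\in[n]}\mathrm{mc}(V_t,V_u)\le\kappa$.*

For suitable $\kappa$, this holds for finitely dependent processes. It also holds for instantaneous, time-varying transformations of Gaussian processes whose largest canonical correlations between times are uniformly summable [KR60]. It differs from the functional dependence condition of [WHR25]. Our lower bounds use observations that are independent over time, so they apply under either condition.

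### 3.2 Main theoretical result

Fix $\alpha\in(0,1/2)$, and consider the distributions satisfying Assumptions 3.1 and 3.2. Let $\rho_\pm^\star$ be the infimum of those $\rho$ for which some test has level $\alpha$ uniformly over (1) and power at least $1-\alpha$ uniformly over $H_\pm(\rho)$. Define $\rho_+^\star$ in the same way using $H_+(\rho)$.

Tests and positive constants $c,C$ may depend on $d,\gamma_f,\gamma_g,\kappa,\alpha$.

**Theorem 3.1.** *Put $\varrho_{n,s}=(n^{\bar\gamma}s^\gamma)^{-1/(2\bar\gamma+d)}$. For every $\eta>0$ there is $c_\eta>0$ such that, for all $n\ge1$ and all $s_X,s_Y\ge0$ with $s\ge1$,*

$$c_\eta\big(n^{-1/2}+n^{-\eta}s^{-\gamma/d}\big)\le\rho^\star_\pm\le C\Big(n^{-1/2}+\big(s^{-1}\log(2s)\big)^{\gamma/d}\Big),\tag{3}$$

$$c_\eta\big(n^{-1/2}+n^{-\eta}\varrho_{n,s}\big)\le\rho^\star_+\le C\big(n^{-1/2}+\varrho_{n,s}\big).\tag{4}$$

*Algorithm 1 attains the upper bounds. Moreover, $\liminf_{n\to\infty}\rho_\pm^\star>0$ whenever $s$ is fixed.*

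If $s\ge n^{d/(2\gamma)}\log(2n)$, both radii have order $n^{-1/2}$. If $s\le n^{d/(2\gamma)-\epsilon}$ for some $\epsilon>0$, both exceed that order by a power of $n$.

The null distributions used for (3) and (4) have bounded iid errors, independent of each other and of the covariates. They satisfy the conditions on the processes in Assumptions 3.1 and 3.4–3.6 of [WHR25]. Only the regression functions and covariate densities vary with time. The last assertion of the theorem uses binary responses instead.

## 4 dGCM with Undersmoothed Sieve Regression

Algorithm 1 has a conservative threshold that depends on $\kappa$. With both simulators, one can keep the statistic and bootstrap of [WHR25].

### 4.1 The estimator and the test

Fix $\eta>0$, and suppose that

$$s_X\wedge s_Y\ge n^{d/(2\gamma)+\eta},\qquad 1/h=\big\lceil n^{1/(2\gamma)+\eta/(2d)}\big\rceil.\tag{5}$$

In each cell, let $\hat f_t$ be the least squares fit on $\Phi$ using the simulated values of $(X_t,Z_t)$. Set the fit to zero if the smallest eigenvalue of the unnormalized Gram matrix is below $s_Xh^d/(2\kappa)$. Define $\hat g_t$ analogously. The prediction errors can be as large as order $n^{-\eta/4}$.

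Put $\hat R_t=(X_t-\hat f_t(Z_t))(Y_t-\hat g_t(Z_t))$. For a deterministic window $1\le L\le n/2$, let $T=n-L+1$ and

$$\hat S=\max_{L\le j\le n}\Big|\frac1{\sqrt T}\sum_{t=L}^j\hat R_t\Big|,\qquad \hat S^*=\max_{L\le j\le n}\Big|\frac1{\sqrt{TL}}\sum_{t=L}^j\omega_t\sum_{u=t-L+1}^t\hat R_u\Big|,$$

where the $\omega_t$ are iid standard Gaussian multipliers independent of the data. Let $\hat q$ be the conditional quantile function of $\hat S^*$. The dGCM test with offsets $(\tau,\nu)$ rejects on the event

$$\hat{\mathcal E}(\tau,\nu)=\{\hat S>\hat q_{1-\alpha+\nu}+\tau\}.$$

Define the oracle versions $S,S^*,q,\mathcal E$ from $R_t=\varepsilon_t\xi_t$ and the same multipliers.

### 4.2 Theoretical result for dGCM

For this test, Assumption 3.2 can be replaced by a condition that leaves the temporal dependence of the covariates unrestricted.

**Assumption 4.1 (Exogenous errors).** *Given $(Z_t)_{t\in[n]}$, each of the vectors $(\varepsilon_t)_{t\in[n]}$ and $(\xi_t)_{t\in[n]}$ has mean zero and a covariance matrix of operator norm at most $\kappa$.*

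For suitable $\kappa$, this holds when the errors are independent of the covariates and have uniformly summable $L^2$ functional dependence measures [Wu05].

**Theorem 4.1.** *Suppose that (5) and Assumption 3.1 hold, together with either Assumption 3.2 or Assumption 4.1. There are $\zeta,C_\eta>0$, depending only on $\eta$ and the model constants, such that*

$$\mathbb E|\hat S-S|^2+\mathbb E|\hat S^*-S^*|^2\le C_\eta n^{-\zeta}.$$

*If $\tau_n>0$, $0<\nu_n<\alpha/2$, and $n^\zeta\tau_n^2\nu_n\to\infty$, then*

$$\mathcal E(2\tau_n,2\nu_n)\subseteq\hat{\mathcal E}(\tau_n,\nu_n)\subseteq\mathcal E(\tau_n/2,\nu_n/2)$$

*outside an event whose probability tends to zero uniformly over these distributions.*

The null hypothesis is not assumed, and offsets that are negative powers of $\log n$ qualify. Thus both level and power guarantees for the oracle test transfer to the simulation-based test. By Theorem 3.1, no test retains the oracle detection rate if the exponent $d/(2\gamma)$ is lowered.

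## 5 Future Work

We have not determined the subpolynomial factors in (3) and (4), and our tuning uses the smoothness indices. Other open questions concern misspecified simulators and a growing number of response pairs. It would also be useful to calibrate Algorithm 1 by a bootstrap and to study it numerically.

## A Extensions

When the covariate densities are known, the two budgets multiply. The statistic below is a two-sample form of the projection estimators in [Rob+08].

**Proposition A.1.** *Suppose that Assumptions 3.1 and 3.2 hold, $s_X\ge1$, and $p_1,\dots,p_n$ are known. There is a level-$\alpha$ test with power at least $1-\alpha$ against $H_\pm(\rho)$ whenever*

$$\rho\ge C\Big(n^{-1/2}+\{ns_X(s_Y+1)\}^{-\gamma/(2\gamma+d)}\Big).$$

**Proof of Proposition A.1:** Let $\Psi_t$ be an orthonormal basis in $L^2(p_t)$ of the cellwise polynomials of degree at most $\ell$. Let $\Pi_t$ be the projection onto their span. Let $\hat a$ be the average of $X_t\Psi_t(Z_t)$ over the $s_X$ simulated paths. Let $\hat b$ be the average of $Y_t\Psi_t(Z_t)$ over the other $s_Y+1$ paths.

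Put $W_t=X_tY_t-\hat a^\top\hat b$. Independence and Lemma B.2(i) give

$$|\mathbb EW_t-\mathbb E\rho_t(Z_t)|=|\langle f_t-\Pi_tf_t,\ g_t-\Pi_tg_t\rangle_{L^2(p_t)}|\le Ch^\gamma.$$

The vectors $\hat a,\hat b$ have dimension $kh^{-d}$ and bounded means. Their covariance matrices are at most $CI/s_X$ and $CI/(s_Y+1)$. Hence

$$\mathbb EW_t^2\le C\Big(1+\frac{h^{-d}}{s_X(s_Y+1)}\Big).$$

Apply Lemma B.1 and Chebyshev's inequality with $h\asymp\{ns_X(s_Y+1)\}^{-1/(2\gamma+d)}$. □

## B Auxiliary Lemmas

### B.1 Variance and approximation bounds

**Lemma B.1.** *Suppose Assumption 3.2 holds and each $W_t$ is a function of the time-$t$ values of all paths. For every $\mathcal T\subseteq[n]$,*

$$\mathrm{Var}\Big(\sum_{t\in\mathcal T}W_t\Big)\le\kappa|\mathcal T|\max_t\mathbb EW_t^2.$$

**Proof of Lemma B.1:** For independent pairs $(U_i,U_i')$, the tensorization theorem [Wit75] states that $\mathrm{mc}((U_i)_i,(U'_i)_i)=\max_i\mathrm{mc}(U_i,U'_i)$. Applied to the independent paths, it gives

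$$|\mathrm{Cov}(W_t,W_u)|\le\mathrm{mc}(V_t,V_u)\max_j\mathbb EW_j^2.$$

Now sum over $t,u\in\mathcal T$. □

**Lemma B.2.** *Suppose Assumption 3.1 holds, and fix a time and a cell $Q$.*

*(i) On $Q$, the function $f_t$ is a polynomial of degree at most $\ell$ plus a remainder $f^\circ$ satisfying*

$$|f^\circ(z)|\le Ch^{\gamma_f},\qquad|f^\circ(z)-f^\circ(z')|\le Ch^{\gamma_f}(|z-z'|/h)^{\gamma_f\wedge1}.$$

*The analogous statement holds for $g_t$.*

*(ii) Let $Z_1,\dots,Z_{s'}$ be iid with density $p_t$, and put $m=s'h^d$. With probability at least $1-ke^{-cm}$,*

$$\sum_{i:Z_i\in Q}\Phi(Z_i)\Phi(Z_i)^\top\succeq\frac m{2\kappa}I.$$

**Proof of Lemma B.2:** For (i), subtract the Taylor polynomial of degree $\lceil\gamma_f\rceil-1$. If $\gamma_f\le1$, both bounds follow from Hölder continuity. If $\gamma_f>1$, the remainder is at most $Ch^{\gamma_f}$ and its gradient is at most $Ch^{\gamma_f-1}$.

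For (ii), use the following consequence of [Tro12, Theorem 1.1]. Let $\Gamma$ be a sum of independent positive semidefinite $k\times k$ matrices of norm at most $R$, with $\mathbb E\Gamma\succeq\mu I$. Then $\mathbb P(\lambda_{\min}(\Gamma)\le\mu/2)\le ke^{-\mu/(8R)}$. Here $R=\sup|\Phi|^2$ and $\mu=m/\kappa$. □

### B.2 Exchangeability

**Lemma B.3.** *Suppose Assumption 3.1 holds. In the notation of Algorithm 1, let $A$ be a bounded matrix function of $(Z_i)_{i\in\mathcal I}$ whose rows and columns are permuted when the points are permuted. Put $\mathbf f=(f_t(Z_i))_{i\in\mathcal I}$ and $\mathbf g=(g_t(Z_i))_{i\in\mathcal I}$. Then*

$$\mathbb EW_t=\mathbb E[A_{00}\rho_t(Z_0)]+\mathbb E[N^{-1}\mathbf g^\top A\mathbf f],\qquad\mathbb EW_t^2\le C\,\mathbb E\|A\|^2.$$

**Proof of Lemma B.3:** Condition on all covariates at time $t$. The mean of $W_t$ is then $A_{00}\rho_t(Z_0)+\mathbf g_0(A\mathbf f)_0$. Independence of the paths and the fourth-moment bounds show that its second moment is at most $C\{(A\mathbf f)_0^2+\sum_jA_{0j}^2\}$.

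Given the cell and the set $\mathcal I$, the points in the cell are iid. We may therefore average over the position of the index $0$. This gives

$$\mathbb E[\mathbf g_0(A\mathbf f)_0]=\mathbb E[N^{-1}\mathbf g^\top A\mathbf f],\qquad \mathbb E(A\mathbf f)_0^2=\mathbb E[N^{-1}|A\mathbf f|^2]\le\kappa^2\,\mathbb E\|A\|^2.$$

Finally, $\sum_jA_{0j}^2\le\|A\|^2$. □

### B.3 Regression functions that imitate correlated errors

The next lemma produces two random smooth functions whose mixed moment, weighted by the likelihood of the design, vanishes at any two different design points. Their association is visible only when both are evaluated at the same point, as happens only on the observed path.

**Lemma B.4.** *Fix $K\in\mathbb N$ and $\eta\in(0,1)$. There is $C\ge1$, which may also depend on $K$ and $\eta$, with the following property. For each $r\in(0,1]$, put $B=Cr^{-\bar\gamma-\eta}$. There is a random triple $(p,u,v)$, where $p$ is a probability density on $[0,1]^d$ with values in $[1/\kappa,\kappa]$ and $\|u\|_{\gamma_f},\|v\|_{\gamma_g}\le1$, such that*

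$$B\,\mathbb E\Big[u(z_i)v(z_j)\prod_{l=0}^Kp(z_l)\Big]=\mathbb 1\{i=j\}\,w_i(\mathbf z)\tag{6}$$

*for all $\mathbf z=(z_0,\dots,z_K)\in([0,1]^d)^{K+1}$ and $0\le i,j\le K$. Here $0\le w_i\le1$ and*

$$\int(1-w_i)\,d\mathbf z\le Cr^{d-\eta}.\tag{7}$$

**Proof of Lemma B.4:**

**Step 1 (Costs):** Say that a function $F(z,z';\mathbf z)$ has cost at most $b$ if

$$F(z,z';\mathbf z)=b\,\mathbb E\Big[u(z)v(z')\prod_{l=0}^Kq_l(z_l)\Big]$$

for random real functions with $\|u\|_{\gamma_f},\|v\|_{\gamma_g},\|q_l\|_\infty\le1$. Costs are subadditive under sums and integrals, by taking mixtures. The cost of a product is at most a constant times the product of the costs, because the same is true of Hölder norms.

For $\omega\sim\mathcal N(0,2I_d)$ and $\sigma>0$, we have

$$e^{-\sigma^2|x|^2}=\mathbb E\cos(\sigma\omega^\top x),\qquad xe^{-\sigma^2|x|^2}=\frac1{2\sigma}\mathbb E[\omega\sin(\sigma\omega^\top x)].\tag{8}$$

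The addition formula for the cosine shows that $e^{-\sigma^2|z_i-z_j|^2}$ has cost at most $2$.

Put $\iota_f=\mathbb 1\{\gamma_f<1\}$ and $k^f_\sigma(x)=xe^{-\iota_f\sigma^2|x|^2}$. We claim that each coordinate of $k^f_\sigma(z-z_j)$ has cost at most $C(1+\sigma)^{(\gamma_f\wedge1)-1}$.

If $\gamma_f\ge1$, the function is linear and the claim is immediate. If $\gamma_f<1$, the sine and cosine of $\sigma\omega^\top(z-z_j)$ have cost at most $C(1+\sigma|\omega|)^{\gamma_f}$. For $\sigma\ge1$, apply the second identity in (8). For $\sigma<1$, apply the first identity and the product rule. This proves the claim. Define $\iota_g$ and $k^g_\sigma$ analogously.

**Step 2 (Interpolation):** Put $\iota=1+\iota_f+\iota_g$. For $i\ne j$, let

$$F^{ij}_\sigma=2\iota\sigma\,e^{-\sigma^2|z_i-z_j|^2}\,k^f_\sigma(z-z_j)^\top k^g_\sigma(z'-z_j).$$

Its cost is at most $C(1+\sigma)^{\bar\gamma-1}$. Define

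$$G(z,z';\mathbf z)=\sum_{i=0}^K\int_{(0,\infty)^K}\mathbb 1\Big\{\prod_{j\ne i}(1+\sigma_j)\le\frac1r\Big\}\prod_{j\ne i}F^{ij}_{\sigma_j}\,d\sigma_j.$$

On the region of integration,

$$\prod_{j\ne i}(1+\sigma_j)^{\bar\gamma-1}\le r^{-\bar\gamma-\eta}\prod_{j\ne i}(1+\sigma_j)^{-1-\eta}.$$

Hence $G$ has cost at most $Cr^{-\bar\gamma-\eta}$.

The factor $F_\sigma^{ij}$ vanishes if $z=z_j$ or $z'=z_j$. At $(z,z')=(z_l,z_m)$, the $i$th summand therefore vanishes unless $l=m=i$.

Now take $z=z'=z_i$ and put $D_j=|z_i-z_j|$. Then

$$F^{ij}_\sigma=2\iota\sigma D_j^2e^{-\iota\sigma^2D_j^2}.$$

For $D_j>0$, this is the density of $T_j/D_j$, where the $T_j$ are iid with density $2\iota xe^{-\iota x^2}$ on $(0,\infty)$. Consequently,

$$w_i(\mathbf z):=G(z_i,z_i;\mathbf z)=\mathbb P\Big(\prod_{j\ne i}(1+T_j/D_j)\le1/r\Big),$$

with $w_i=0$ if some $D_j=0$. Markov's inequality gives

$$1-w_i\le r^{d-\eta}\prod_{j\ne i}\mathbb E(1+T_j/D_j)^{d-\eta}.$$

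Each factor has a bounded integral in $z_j$, because $d-\eta<d$. This proves (7).

**Step 3 (Probability densities):** The function $G$ is symmetric in $z_0,\dots,z_K$. In its representation from Step 2, we may thus average $\prod_lq_l(z_l)$ over permutations $\pi$. For any $\epsilon>0$, inclusion–exclusion gives

$$\sum_\pi\prod_{l=0}^Kq_{\pi(l)}(z_l)=\epsilon^{-K-1}\sum_{\mathcal S\subseteq\{0,\dots,K\}}(-1)^{K+1-|\mathcal S|}\prod_{l=0}^K\Big(1+\epsilon\sum_{j\in\mathcal S}q_j(z_l)\Big).$$

Indeed, the alternating sum retains only the terms that contain every $q_j$.

Choose $\epsilon(K+1)=(\kappa-1)/(\kappa+1)$. Each function $1+\epsilon\sum_{j\in\mathcal S}q_j$ then equals $m_{\mathcal S}p_{\mathcal S}$, where $0<m_{\mathcal S}\le2$ and $p_{\mathcal S}$ is a probability density with values in $[1/\kappa,\kappa]$.

Draw $\mathcal S$ uniformly, put $p=p_{\mathcal S}$, and absorb the sign and $(m_{\mathcal S}/2)^{K+1}$ into $u$. After enlarging $C$, we obtain $G=B\,\mathbb E[u(z)v(z')\prod_lp(z_l)]$. This proves (6). □

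## C Proofs

### C.1 Proof of the upper bounds in Theorem 3.1

By symmetry, assume $s_X\ge s/2$. Put $\bar W=n^{-1}\sum_tW_t$.

Suppose that $|\mathbb E\bar W|\le b$ under the null and $\mathrm{Var}(\bar W)\le v^2$ throughout the model. We use the threshold $b+v/\sqrt\alpha$. By Chebyshev's inequality, the test has level $\alpha$. Its power is at least $1-\alpha$ whenever $|\mathbb E\bar W|>b+2v/\sqrt\alpha$.

**Step 1 (Any sign pattern):** Since $|\bar\rho_P|\le\sqrt\kappa$, the bound is trivial for bounded $s$. For large $s$, choose $h$ such that

$$C_0\log(2s)\le m=s_Xh^d\le2^dC_0\log(2s).$$

On the event of Lemma B.2(ii) for the cell of $Z_0$, every leverage $1-H_{ii}$ is at most $C/m$. For sufficiently large $C_0$, the condition $\min_iH_{ii}\ge3/4$ therefore fails with probability at most $Cs^{-\gamma/d}$.

When the condition holds, the identity $H^2=H$ gives

$$H_{ii}^2-\sum_{j\ne i}H_{ij}^2=H_{ii}(2H_{ii}-1)\ge\frac38.$$

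By diagonal dominance, the system for $\beta$ has a unique solution, and $\max_j|\beta_j|\le8/3$. Thus $A_{00}=1$ and $\|A\|\le8/3$.

The matrix $H$ annihilates the polynomial parts of $\mathbf f$ and $\mathbf g$. Lemma B.2(i) therefore gives $|\mathbf g^\top A\mathbf f|\le CNh^\gamma$. Lemmas B.3 and B.1 now yield

$$|\mathbb E\bar W-\bar\rho_P|\le C\big(s^{-1}\log(2s)\big)^{\gamma/d},\qquad\mathrm{Var}(\bar W)\le C/n.$$

This proves the upper bound in (3).

**Step 2 (Nonnegative covariance):** We show that, for all $r$ up to a sufficiently small constant $r_0$,

$$\mathbb E(A_{00}\mid Z_0)\ge cr^d,\qquad\mathbb E\|A\|^2\le Cr^d,\qquad\mathbb E|\mathbf g^\top A\mathbf f|\le Cs^{-\gamma/d}r^{d+\bar\gamma}.\tag{9}$$

If $s_X\le k$, the statistic (2) uses one simulated path, $h=1$, and

$$A=\mathbb 1\{|Z_0-Z_1|\le r\}(e_0-e_1)(e_0-e_1)^\top.$$

Here $s$ is bounded, so (9) follows directly from Assumption 3.1.

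Otherwise, take $1/h=\lceil(2\kappa s_X)^{1/d}\rceil$. Each cell has probability between $c/s_X$ and $1/(2s_X)$. Hence $\mathbb P(N=k+2\mid Z_0)\ge c$. On this event, the $k+1$ simulated points in the cell are conditionally iid, with rescaled density in $[\kappa^{-2},\kappa^2]$.

The coordinates of $\Phi$ are continuous and linearly independent. Thus some $k$ points have an invertible evaluation matrix, as do all nearby configurations. We may therefore fix $c_1>0$ such that $k$ simulated points in the cell have Gram matrix at least $c_1I$ with probability at least $c$. Independently, the remaining point lies within $rh$ of $Z_0$ with probability at least $cr^d$.

For every pair contributing to $A$, the Gram condition gives

$$|(I-H)(e_i-e_j)|^2\le c_1^{-1}|\Phi(Z_i)-\Phi(Z_j)|^2\le Cr^2.\tag{10}$$

A contributing pair that contains $0$ therefore adds at least $1/4$ to $A_{00}$ when $r\le r_0$. All other contributions are nonnegative. This proves the first bound in (9).

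A union bound over the pairs gives $\mathbb P(A\ne0)\le Cr^d$. Since $\|A\|\le C$, the second bound follows. Finally, Lemma B.2(i) and (10) give

$$|(e_i-e_j)^\top H\mathbf f|\le Ch^{\gamma_f}r^{\gamma_f\wedge1},\qquad|(e_i-e_j)^\top H\mathbf g|\le Ch^{\gamma_g}r^{\gamma_g\wedge1}$$

for each contributing pair. This proves the third bound.

By (9), Lemma B.3, and Lemma B.1, the test has the required power against $H_+(\rho)$ once

$$\rho\ge C\big\{s^{-\gamma/d}r^{\bar\gamma}+(nr^d)^{-1/2}\big\}.$$

Taking $r=r_0\min\{1,(ns^{-2\gamma/d})^{-1/(2\bar\gamma+d)}\}$ proves the upper bound in (4). □

### C.2 Proof of the lower bounds in Theorem 3.1

**Step 1 (Reductions):** Let $\varphi$ be the density proportional to $\exp\{-1/(1-x^2)\}$ on $(-1,1)$. Consider iid observations with $Z$ uniform and independent of $(X,Y)$. Let $(X,Y)$ have density $\varphi(x)\varphi(y)(1+axy)$, where $0\le a\le1$.

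The covariance is a positive constant times $a$. The $\chi^2$ divergence of one observation from the case $a=0$ is at most $a^2$. The laws of the simulated paths do not depend on $a$. Taking $a=c/\sqrt n$ shows that

$$\rho_\pm^\star\ge\rho_+^\star\ge cn^{-1/2}.$$

This proves both lower bounds when $n$ is bounded or $s>n^{d/(2\gamma)}$.

We may thus assume that $s\le n^{d/(2\gamma)}$ and $n\to\infty$. Fix $\eta\in(0,1)$, and allow constants to depend on it. Since $\eta$ is arbitrary, it suffices to prove the bounds with $n^{-(1+\gamma/d)\eta}$ in place of $n^{-\eta}$.

**Step 2 (Independent cells):** Put

$$1/h=\lceil(sn^\eta)^{1/d}\rceil,\quad M=h^{-d},\quad\delta_f=c_0h^{\gamma_f},\quad\delta_g=c_0h^{\gamma_g},\quad\delta=\delta_f\vee\delta_g,$$

where $c_0$ is a small constant. Then $M$ is at most polynomial in $n$, and $\delta\le n^{-c}$.

The score $\chi_0=-\varphi'/\varphi$ is odd and has all moments under $\varphi$. Define its truncation $\chi=\chi_0\mathbb 1\{|\chi_0|\le\delta^{-1/2}\}$.

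A *cell parameter* is a tuple $(p,f,g,a)$ of functions on $[0,1]^d$, where $p$ is a density and $|a|\le\delta$. It specifies $Z\sim p$, $X=f(Z)+\varepsilon$, and $Y=g(Z)+\xi$. Given $Z=z$, the errors have density

$$\varphi(x)\varphi(y)\{1+a(z)\chi(x)\chi(y)\}.$$

Both error marginals are $\varphi$. The conditional covariance is $a(z)(\int x\chi\varphi)^2$, and $\int x\chi\varphi\to1$. If $a=0$, the errors are independent of each other and of $Z$.

A prior $\pi$ on cell parameters induces a prior on $P$ as follows. Draw an independent parameter from $\pi$ for each of the $nM$ pairs of a time and a cell. Given these parameters, observations are independent over time. At each time, choose a cell uniformly, draw from its parameter, and rescale $Z$ into that cell.

The cell labels of all $s+1$ paths are independent of the parameters. The probability that some cell receives more than $K+1$ points at some time is at most

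$$nM\binom{s+1}{K+2}M^{-K-2}\le n(s+1)(2n^{-\eta})^{K+1}.$$

Fix $K$ large enough that this tends to zero.

Outside this event, and given the labels, the mixture distribution is a product over times and cells. Pad each cell to exactly $K+1$ points by adding draws that record only $(X,Z)$. Padding can only increase total variation distances.

Within a cell, let $I_X,I_Y\subseteq\{0,\dots,K\}$ index the points at which $X$ and $Y$ are recorded. If the cell contains the observed point, give that point index $0$, so that $I_X\cap I_Y=\{0\}$. Otherwise $I_X\cap I_Y$ is empty. Let $\mathbb 1_{\rm obs}$ indicate the first case, which occurs for exactly $n$ pairs of a time and a cell.

Write $\Lambda_\pi$ for the mixture density of the recorded variables in one cell. Write $\Lambda_\circ$ for their density at the parameter $(1,0,0,0)$.

**Step 3 (Isolating the bilinear term):** Fix $J\ge1$ such that $nM\delta^J\to0$. By invertibility of a Vandermonde matrix, there is a finitely supported signed measure $\mu$ on $[-1,1]$ with

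$$\int\lambda^j\,d\mu=\mathbb 1\{j=1\},\qquad0\le j\le J.$$

The measure $\mu\otimes\mu$ has mass zero. Hence $\mu\otimes\mu=C_J(\mu^+-\mu^-)$ for some $C_J>0$ and probability measures $\mu^\pm$ on $[-1,1]^2$.

Fix a nonzero smooth function $0\le\psi\le1$ with compact support in $(0,1)^d$. Take $(p,u,v)$ and $B$ from Lemma B.4, for a value of $r$ chosen below. Let $\pi^\pm$ be the law of

$$(p,\ \lambda\delta_f\psi u,\ \lambda'\delta_g\psi v,\ 0),$$

where $(\lambda,\lambda')\sim\mu^\pm$ is independent of $(p,u,v)$. The rescaled functions vanish near the cell boundaries. For small $c_0$, the resulting $f_t$ and $g_t$ therefore have Hölder norms at most $\kappa$.

All derivatives of $\varphi$ are integrable. For shifts $|b_i|\le\delta$, Taylor's theorem gives

$$\int\prod_{i\in I_X}\varphi(x_i-\lambda b_i)\,d\mu(\lambda)=\Big(\prod_{i\in I_X}\varphi(x_i)\Big)\sum_{i\in I_X}b_i\chi_0(x_i)+O_{L^1}(\delta^J).$$

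Here $O_{L^1}(\delta^J)$ denotes a function with $L^1$ norm at most $C\delta^J$. Multiply this expansion by its analogue for $I_Y$ and by $\prod_lp(z_l)$, and average over $(p,u,v)$. Up to $O_{L^1}(\delta^J)$, the difference $\Lambda_{\pi^+}-\Lambda_{\pi^-}$ equals

$$\frac{\delta_f\delta_g}{C_J}\,\Lambda_\circ\sum_{i\in I_X,\,j\in I_Y}\chi_0(x_i)\chi_0(y_j)\psi(z_i)\psi(z_j)\,\mathbb E\Big[u(z_i)v(z_j)\prod_lp(z_l)\Big].$$

By (6), only the term $i=j=0$ can survive. Also $\int|\chi_0-\chi|\varphi\le C\delta^J$, because $\chi_0$ has all moments. Define

$$\Delta=\frac{\delta_f\delta_g}{C_JB},\qquad U=\mathbb 1_{\rm obs}\,\Lambda_\circ\,\chi(x_0)\chi(y_0)\psi(z_0)^2.$$

We have shown that

$$\Lambda_{\pi^+}-\Lambda_{\pi^-}=\Delta Uw_0+O_{L^1}(\delta^J).\tag{11}$$

For large $n$, we have $\Delta\le B\Delta\le\delta$. The parameters in Steps 4 and 5 are therefore admissible, and they generate distributions satisfying Assumptions 3.1 and 3.2.

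**Step 4 (Nonnegative covariance):** Take $r=(ns^{-2\gamma/d})^{-1/(2\bar\gamma+d)}$, which lies in $[1/n,1]$. Define

$$\pi_0=\tfrac12\pi^++\tfrac12\mathrm{Law}(1,0,0,0),\qquad\pi_1=\tfrac12\pi^-+\tfrac12\mathrm{Law}(1,0,0,\Delta\psi^2).$$

The prior $\pi_0$ generates only null distributions. Under $\pi_1$, every $\rho_t$ is nonnegative. Moreover, $\bar\rho_P$ is an average of $nM$ iid variables bounded by $C\Delta$, with mean at least $c\Delta$. Hence, after decreasing $c$, the hypothesis $H_+(c\Delta)$ holds with prior probability tending to one.

By (11),

$$\Lambda_{\pi_1}=\tilde\Lambda+O_{L^1}(\delta^J),\qquad\tilde\Lambda=\Lambda_{\pi_0}+\tfrac12\Delta U(1-w_0).$$

We have $\Lambda_{\pi_0}\ge\Lambda_\circ/2$ and $|\Delta U|\le\Lambda_\circ$. The added term integrates to zero because $\chi$ is odd. Thus $\tilde\Lambda$ is a probability density. By (7),

$$\int\frac{(\tilde\Lambda-\Lambda_{\pi_0})^2}{\Lambda_{\pi_0}}\le C\,\mathbb 1_{\rm obs}\,\Delta^2r^{d-\eta}.$$

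Apply the product formula for $\chi^2$ divergence to these densities, and sum the $L^1$ remainders. The total variation distance between the two mixtures of the full data is at most

$$o(1)+CnM\delta^J+\big\{(1+C\Delta^2r^{d-\eta})^n-1\big\}^{1/2}.$$

Since $\Delta\asymp(sn^\eta)^{-\gamma/d}r^{\bar\gamma+\eta}$, our choice of $r$ gives

$$n\Delta^2r^{d-\eta}\le Cn^{-2\eta\gamma/d}\to0.$$

The total variation distance therefore tends to zero. Every level-$\alpha$ test has worst-case power at most $\alpha+o(1)$ over $H_+(c\Delta)$, which is eventually less than $1-\alpha$. Finally,

$$\Delta\ge cn^{-(1+\gamma/d)\eta}s^{-\gamma/d}r^{\bar\gamma}=cn^{-(1+\gamma/d)\eta}\varrho_{n,s}.$$

This proves the lower bound in (4).

**Step 5 (Any sign pattern):** By (7), we can fix a constant $r$ such that $\int\psi(z_0)^2w_0\,d\mathbf z\ge\frac12\int\psi^2$. Then $B$ is constant and $\Delta\asymp(sn^\eta)^{-\gamma/d}$. Define

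$$\pi_0=\tfrac12\pi^++\tfrac12\mathrm{Law}(p,0,0,0),\qquad\pi_1=\tfrac12\pi^-+\tfrac12\mathrm{Law}(p,0,0,B\Delta\psi^2uv).$$

By (6), the second halves of these priors contribute $\frac12\Delta Uw_0$ to $\Lambda_{\pi_1}-\Lambda_{\pi_0}$. By (11), the first halves cancel this term. Thus

$$\Lambda_{\pi_1}-\Lambda_{\pi_0}=O_{L^1}(\delta^J),$$

and the total variation distance between the full mixtures tends to zero.

Again, $\pi_0$ generates only null distributions. Under $\pi_1$, we have $|\int ap|\le C\Delta$. Integrating (6) gives

$$\mathbb E_{\pi_1}\int ap=\frac\Delta2\int\psi(z_0)^2w_0\,d\mathbf z\ge c\Delta.$$

Chebyshev's inequality shows that, after decreasing $c$, we have $\bar\rho_P\ge c\Delta$ with prior probability tending to one. The argument of Step 4 now proves the lower bound in (3).

**Step 6 (A fixed budget):** Take $h=1$, $K=s$, $J=K+1$, and $\delta_f=\delta_g=c_0$. Replace the response model by the probabilities

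$$\tfrac14\big\{(1+xf(z))(1+yg(z))+xy\,a(z)\big\},\qquad x,y\in\{-1,1\}.$$

The conditional means are $f$ and $g$, and the conditional covariance is $a$. For small $c_0$, the priors in Step 5 give valid probabilities. The conditional fourth moments of the errors are at most $1+2c_0^2\le\kappa$.

The single cell contains exactly $K+1$ points at each time. The likelihood in Step 3 is now a polynomial of degree at most $J$ in each of $\lambda$ and $\lambda'$. Hence (11) holds without a remainder, with $\chi(x)=x$.

The priors in Step 5 therefore give exactly the same distribution of all the data, for every $n$. The number $\Delta>0$ no longer depends on $n$. Averaging over the $n$ independent times gives $\bar\rho_P\ge c\Delta$ with $\pi_1$-probability tending to one. It follows that $\liminf_n\rho_\pm^\star>0$. □

### C.3 Proof of Theorem 4.1

Constants may depend on $\eta$.

**Step 1 (Prediction errors):** Write $\hat f_t(Z_t)=\sum_iw_{ti}X_t^{(i)}$, where $i$ indexes the simulated paths. The weights depend only on the covariates at time $t$. Put $m=s_Xh^d$, so that $m\ge cn^{\eta/2}$. The Gram condition gives $\sum_iw_{ti}^2\le C/m$.

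Decompose the prediction error as

$$\hat w^f_t=f_t(Z_t)-\hat f_t(Z_t)=b^f_t-e^f_t,\qquad e^f_t=\sum_iw_{ti}\varepsilon_t^{(i)}.$$

Let $N'$ count the simulated points in the cell of $Z_t$, so that $\mathbb E(N'\mid Z_t)\le\kappa m$. When the Gram condition holds, polynomial reproduction and the Cauchy–Schwarz inequality give

$$|b_t^f|\le Ch^{\gamma_f}\big(1+\sqrt{N'/m}\big).$$

Otherwise $|b^f_t|\le\kappa$, and this has conditional probability at most $ke^{-cm}$ by Lemma B.2(ii). Therefore

$$\mathbb E[(b^f_t)^2\mid Z_t]\le Ch^{2\gamma_f},\qquad\mathbb E[(e^f_t)^2\mid Z_t]\le Cn^{-\eta/2}.$$

The analogous bounds hold for $g$. Put $v_n^2=h^{2\gamma_f}+h^{2\gamma_g}+n^{-\eta/2}$.

**Step 2 (Sums over intervals):** Let $D_t=\hat R_t-R_t$. We show that, for some $\zeta>0$ and every interval $\mathcal T\subseteq[n]$,

$$\mathbb E\Big(\sum_{t\in\mathcal T}D_t\Big)^2\le C\big(|\mathcal T|v_n^2+|\mathcal T|^2h^{2\gamma}\big)\le C|\mathcal T|n^{-2\zeta}.\tag{12}$$

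The second inequality follows from (5), since $v_n$ decays polynomially and $nh^{2\gamma}\le n^{-\eta\gamma/d}$.

First suppose Assumption 3.2 holds. We have

$$D_t=\varepsilon_t\hat w^g_t+\xi_t\hat w^f_t+\hat w^f_t\hat w^g_t.$$

Given $Z_t$, the three objects $(\varepsilon_t,\xi_t)$, $\hat w^f_t$, and $\hat w^g_t$ are independent. Also, $e_t^f$ and $e_t^g$ are conditionally centered. Step 1 yields $|\mathbb ED_t|\le Ch^\gamma$ and $\mathbb ED_t^2\le Cv_n^2$. Lemma B.1 proves (12).

Next suppose Assumption 4.1 holds, and expand

$$D_t=\varepsilon_t\hat w^g_t+\xi_t\hat w^f_t-e^f_t\hat w^g_t-e^g_tb^f_t+b^f_tb^g_t.$$

Condition on all covariate paths. In each of the first four terms, the two factors are then independent sequences, and the first factor is centered.

The conditional covariance matrices of $(\varepsilon_t)_t$ and $(\xi_t)_t$ have norm at most $\kappa$. Those of $(e_t^f)_t$ and $(e^g_t)_t$ have norm at most $Cn^{-\eta/2}$. Indeed, conditionally, for any coefficients $a_t$,

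$$\mathrm{Var}\Big(\sum_ta_te^f_t\Big)\le\kappa\sum_ta_t^2\sum_iw_{ti}^2\le\frac Cm\sum_ta_t^2.$$

Each of the first four terms, summed over $\mathcal T$, therefore has second moment at most $C|\mathcal T|v_n^2$. For the last term, independence given $Z_t$ yields $\mathbb E(b^f_tb^g_t)^2\le Ch^{2\gamma}$. This proves (12) again.

**Step 3 (Statistic and bootstrap):** Every interval is a disjoint union of $O(\log(2n))$ dyadic intervals. Applying (12) at each dyadic scale gives

$$\mathbb E|\hat S-S|^2\le Cn^{-2\zeta}\log^2(2n).$$

Conditionally on the data, apply Doob's inequality to the difference of the two multiplier processes. Together with (12), this gives

$$\mathbb E|\hat S^*-S^*|^2\le\frac4{TL}\sum_{t=L}^n\mathbb E\Big(\sum_{u=t-L+1}^tD_u\Big)^2\le Cn^{-2\zeta}.$$

This proves the first assertion.

By Markov's inequality, with probability tending to one uniformly,

$$|\hat S-S|\le\tau_n/4,\qquad\mathbb P\big(|\hat S^*-S^*|>\tau_n/4\mid\text{data}\big)\le\nu_n/2.$$

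On this event,

$$q_{1-\alpha+\nu_n/2}-\tau_n/4\le\hat q_{1-\alpha+\nu_n}\le q_{1-\alpha+3\nu_n/2}+\tau_n/4.$$

Both inclusions follow. □
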